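# A Counting Proof of the Optimal Content Placement for the High-Mobility Relaxation of Device-to-Device Caching

Claude

*Autonomous unpublished manuscript*

**Abstract**

Song and Choi solved in closed form a continuous relaxation of content placement for one user in a device-to-device (D2D) network with fast-moving neighbors. Their solution stores a part of each of the most popular contents. We derive this theorem from one counting inequality: the total shortfall of the $j$ most popular contents is at least their total need minus the memory size. A single placement has the least possible shortfall for every $j$, and hence minimizes the popularity-weighted load. The proof uses no exchange argument and no reduction to a linear program. It covers orthogonal and non-orthogonal multiple access, every memory size, and content-dependent D2D support. Separately, we show that the greedy algorithm of Song and Choi is exactly optimal for their single-user integer problem.

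**Index Terms**

D2D caching, Mobility, Content placement, Continuous relaxation, Summation by parts, Greedy algorithm

## I. Introduction

A device that stores popular contents, or fetches them from nearby devices, takes traffic away from the base station (BS). Since memory is limited, the saving depends on what is stored. Placement at helper nodes with given connectivity was studied in [2]. For mobile D2D users described by inter-contact times, placement was cast as submodular maximization over a matroid in [3]. For coded caching at small cells, optimal greedy policies were found under short delivery deadlines in [4] and for Poisson-distributed cells in [5].

Song and Choi [1] optimized the cache of a typical user whose neighbors arrive and depart at random. Their main theorem [1, Theorem 1], repeated for non-orthogonal access as [1, Theorem 2], solves a relaxation designed for high mobility. Its proof has three stages. An exchange argument bounds the amount of each content worth storing. That bound turns the problem into a linear program. Finally, a hypothetical better placement is compared with the proposed one on each side of a critical index.

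We know of no later proof of the theorem. However, the linear program is a continuous knapsack problem, and the solution is Dantzig's rule [6]. Hence the textbook route is to truncate the placement, locate the critical item, and apply an exchange or multiplier argument.

This paper shows that all of these steps can be skipped. If content $i$ needs $a_i$ packets and $c_i$ of them are stored in a memory of size $M$, then

$$\sum_{i\le j}(a_i-c_i)^+\ \ge\ \Big(\sum_{i\le j}a_i-M\Big)^+,$$

where $(x)^+=\max\{x,0\}$. Meeting the needs in order of popularity gives equality for every $j$. The objective is a nonnegative combination of the left-hand sides, so the theorem follows.

The ingredients are classical. Decomposing ordered weights over initial segments is Abel's summation by parts, which also underlies Edmonds' analysis of the greedy algorithm [7]. The inequality is an elementary single-cache analogue of the cut-set bound in [8]. The simplification comes from applying the decomposition directly to the nonlinear shortfalls. The contributions are as follows.

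- We give a short proof of both closed-form theorems of [1] (Theorem 1). It is contained in Appendix C and depends on no other result. It also gives conditions for uniqueness.
- To account for the other optimization claims of [1], we show that its greedy algorithm is exactly optimal for its single-user integer problem (Proposition 1). We also reprove that the error of the relaxed objective is at most proportional to the mean time of stay (Proposition 2).

Sections II and III recall the model and the problem. Section IV treats the greedy algorithm, and Section V states the main theorem. Section VI gives an example, and Section VII concludes.

## II. System Model

This section recalls the parts of the model of [1] that are used below.

### *A. D2D Caching*

The library is $\mathcal F=\{1,\dots,F\}$. Content $i$ is requested with probability $f_i$, where

$$f_1\ge f_2\ge\cdots\ge f_F\ge f_{F+1}:=0. \tag{1}$$

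This includes the Zipf law $f_i\propto i^{-\gamma}$, $\gamma\ge0$, of [1]. Contents are encoded with a maximum distance separable code, and $L$ coded packets recover one content. The typical user has room for $M$ packets and stores $c_i$ packets of content $i$. Its $m$-th neighbor holds a random number $d_i^m\in\{0,\dots,L\}$ of them. The neighbors' caches are independent and identically distributed (i.i.d.), with a distribution that does not depend on $c=(c_1,\dots,c_F)$.

### *B. D2D Communication*

Transmitters are placed independently and uniformly in a disk around the typical user. They use equal power and experience independent Rayleigh fading, so their received powers are i.i.d. Let $\rho$ be the signal-to-interference-plus-noise ratio (SINR) of a link, and let $\tau>0$ be the decoding threshold. With $u\ge1$ transmitters, each link has average rate

$$R(u)=\begin{cases}\frac1u\,\mathbb P[\rho>\tau\mid u=1]\log(1+\tau)&\text{for orthogonal access},\\[2pt] \mathbb P[\rho>\tau\mid u]\log(1+\tau)&\text{for non-orthogonal access}.\end{cases} \tag{2}$$

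In the second case, the other $u-1$ transmitters interfere. We set $R(0)=0$.

### *C. User Mobility*

Neighbors arrive at rate $\lambda$, stay for a mean time $T=1/\mu$, and are able to transmit with probability $\eta$. The number $n$ of available neighbors is Poisson with mean $\eta\lambda/\mu$. Let $u_i$ count those with $d_i^m>0$. The number of packets of content $i$ supplied over D2D links is

$$X_i=\sum_{m=1}^n\min\{d_i^m,\lfloor TLR(u_i)\rfloor\}. \tag{3}$$

## III. Problem Formulation

The BS sends the packets that are still missing, so its average load is

$$\overline D(c)=\sum_{i=1}^Ff_i\,\mathbb E\big[(L-c_i-X_i)^+\big]. \tag{4}$$

The integer problem of [1] is

$$\mathbf{P1}:\quad\min_c\ \overline D(c)\quad\text{s.t.}\quad c_i\in\{0,\dots,L\}\ \ \forall i\in\mathcal F,\qquad\sum_{i=1}^Fc_i\le M.$$

## IV. Submodular Maximization

A placement can be viewed as a subset $C$ of $FL$ packets, where $c_i$ counts the packets of content $i$ in $C$. The constraint $|C|\le M$ defines a uniform matroid. The greedy algorithm starts from an empty cache and takes $\min\{M,FL\}$ steps, each adding a new packet that lowers $\overline D$ the most. In [1], submodularity is used to obtain an approximation guarantee for this algorithm. In fact, there is no loss.

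*Proposition 1:* The function $-\overline D$ is monotone and submodular in $C$. The greedy algorithm, with any tie-breaking, returns an optimal solution of **P1**.

*Proof:* See Appendix A. □

This is an instance of classical marginal allocation [9], and the proof sorts slopes in the same way as [4, Section III-A]. It concerns one cache, and does not apply to the joint placement problem of [3].

## V. High Mobility Regime

For short stays, [1] replaces $X_i$ by a constant $\nu_i\ge0$ that depends on the access scheme.

*1) Orthogonal Multiple Access:* The constant is

$$\nu_i=\mathbb E\big[u_i\lfloor TLR(u_i)\rfloor\big]. \tag{5}$$

*2) Non-orthogonal Multiple Access:* The floor is also dropped, giving

$$\nu_i=\mathbb E\big[u_i\,TLR(u_i)\big]. \tag{6}$$

In [1], these constants are called $\nu$ and $\zeta$, respectively, and are taken to be the same for all contents. We allow them to vary. With real-valued $c_i$, both relaxed problems of [1], named P2 and P3 there, take the form

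$$\mathbf{P2}:\quad\min_c\ J(c)=\sum_{i=1}^Ff_i\,(L-\nu_i-c_i)^+\quad\text{s.t.}\quad0\le c_i\le L\ \ \forall i\in\mathcal F,\qquad\sum_{i=1}^Fc_i\le M.$$

The next statement plays the role of [1, Propositions 3 and 5]. It motivates **P2** but is not needed to solve it.

*Proposition 2:* Let $\nu_i$ be given by (5) or (6), according to the access scheme. For every $c\in[0,L]^F$,

$$0\le\overline D(c)-J(c)\le TL\sup_{u\ge1}uR(u). \tag{7}$$

The supremum equals $R(1)$ for orthogonal access, and is at most $(1+1/\tau)\log(1+\tau)$ for non-orthogonal access.

*Proof:* See Appendix B. □

Call $a_i=(L-\nu_i)^+$ the *need* of content $i$. Put $A_j=a_1+\cdots+a_j$ and $A_0=0$.

*Theorem 1:* Assume (1), and let $M\ge0$ and $\nu_1,\dots,\nu_F\ge0$ be arbitrary. Then

$$c_i^*=\min\{A_i,M\}-\min\{A_{i-1},M\},\qquad i\in\mathcal F, \tag{8}$$

is an optimal solution of **P2**. It is the only one if $f_1>\cdots>f_F>0$ and $M\le A_F$. If $\nu_i=\nu<L$ for all $i$, then (8) reads

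$$c_i^*=\begin{cases}L-\nu&\text{for }i<k,\\ M-(k-1)(L-\nu)&\text{for }i=k,\\ 0&\text{for }i>k,\end{cases}\qquad k=\left\lceil\frac M{L-\nu}\right\rceil. \tag{9}$$

*Proof:* See Appendix C. □

With (5), formula (9) is [1, Theorem 1]. With (6), it is [1, Theorem 2]. The condition $\nu<L$ is implicit in those statements, and (8) covers $\nu\ge L$ as well.

Although [1] speaks of "the" optimal solution, uniqueness can fail without the stated conditions. Take $F=L=2$ and $\nu=1$. If $f_1=f_2$ and $M=1$, both $(1,0)$ and $(0,1)$ are optimal. If $M=3$, both $(1,1)$ and $(2,1)$ have $J=0$.

## VI. Numerical Example

Take $F=L=M=5$, as in the simulations of [1], and let $\nu=2$ for illustration. Each content then needs three packets. The table lists the total shortfall of the $j$ most popular contents under three placements.

| Placement | $j=1$ | $j=2$ | $j=3$ | $j=4$ | $j=5$ |
|---|---|---|---|---|---|
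| One whole content, $(5,0,0,0,0)$ | 0 | 3 | 6 | 9 | 12 |
| Uniform, $(1,1,1,1,1)$ | 2 | 4 | 6 | 8 | 10 |
| $c^*=(3,2,0,0,0)$ | 0 | 1 | 4 | 7 | 10 |

The last row meets the lower bound $(3j-5)^+$ in every column. This explains why $c^*$ depends on the ranking of the contents but not on the Zipf exponent.

## VII. Conclusion

The placement of Song and Choi solves their high-mobility relaxation because it minimizes the shortfall of the $j$ most popular contents for all $j$ at once. One inequality and a summation therefore prove the theorem for both access schemes. For their unrelaxed single-user problem, the greedy algorithm is exactly optimal.

## Appendix A

## Proof of Proposition 1

For $1\le l\le L$, let $w_{i,l}=f_i\,\mathbb P[X_i\le L-l]$. These numbers are nonnegative and nonincreasing in $l$. Since $X_i$ and $c_i$ are nonnegative integers, $(L-c_i-X_i)^+$ counts the indices $l\in\{c_i+1,\dots,L\}$ with $X_i\le L-l$. Hence

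$$\overline D(c)=\overline D(0)-\sum_{i=1}^F\sum_{l=1}^{c_i}w_{i,l}. \tag{A.1}$$

A new packet of content $i$ thus saves $w_{i,c_i+1}$. This saving is nonnegative and does not increase as $C$ grows, which proves monotonicity and submodularity.

By (A.1), a feasible placement saves at most the sum of the $\min\{M,FL\}$ largest entries of the array $(w_{i,l})$. Each greedy step compares the first unused entries of the rows and takes a largest one. As the rows are nonincreasing, this is a largest unused entry of the whole array. The algorithm therefore attains the bound.

## Appendix B

## Proof of Proposition 2

By (3), $0\le X_i\le u_i\lfloor TLR(u_i)\rfloor$. Under either scheme, it follows that $\mathbb E[X_i]\le\nu_i\le TL\sup_uuR(u)$. With $b=L-c_i\ge0$, we obtain

$$(b-\nu_i)^+\le(b-\mathbb E[X_i])^+\le\mathbb E[(b-X_i)^+]\le b\le(b-\nu_i)^++\nu_i. \tag{B.1}$$

Averaging with weights $f_i$ gives (7).

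For orthogonal access, (2) gives $uR(u)=R(1)$. For non-orthogonal access, symmetry shows that $u\,\mathbb P[\rho>\tau\mid u]$ is the expected number of transmitters whose SINR exceeds $\tau$. Each of these contributes more than a fraction $\tau/(1+\tau)$ of the total received signal power, so there are at most $1+1/\tau$ of them. This last count is the argument of [10, Lemma 1].

## Appendix C

## Proof of Theorem 1

*1) Optimality:* By (8), $0\le c_i^*\le a_i\le L$ and $c_1^*+\cdots+c_j^*=\min\{A_j,M\}$. In particular, $c^*$ is feasible.

For a feasible $c$, let $Q_j(c)=\sum_{i\le j}(a_i-c_i)^+$. This sum is nonnegative, and it is at least $A_j-\sum_{i\le j}c_i\ge A_j-M$. Hence, for every $j$,

$$Q_j(c)\ \ge\ (A_j-M)^+\ =\ A_j-\min\{A_j,M\}\ =\ Q_j(c^*). \tag{C.1}$$

Since $c_i\ge0$, we have $(L-\nu_i-c_i)^+=(a_i-c_i)^+$. Writing $f_i=\sum_{j=i}^F(f_j-f_{j+1})$, a sum of nonnegative terms by (1), we conclude that

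$$J(c)=\sum_{j=1}^F(f_j-f_{j+1})\,Q_j(c)\ \ge\ \sum_{j=1}^F(f_j-f_{j+1})\,Q_j(c^*)=J(c^*). \tag{C.2}$$

*2) Closed Form:* If $\nu_i=\nu<L$ for all $i$, then $\min\{A_j,M\}$ equals $j(L-\nu)$ for $j<k$ and $M$ for $j\ge k$. Taking consecutive differences gives (9).

*3) Uniqueness:* If $f_1>\cdots>f_F>0$, all weights in (C.2) are positive, so an optimal $c$ has $Q_j(c)=Q_j(c^*)$ for every $j$. Taking consecutive differences gives $(a_i-c_i)^+=a_i-c_i^*$, and thus $c_i\ge c_i^*$ for every $i$. If also $M\le A_F$, then $c^*$ already fills the memory, so $c=c^*$.
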